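# From Screening to Auctions: Optimal Robust Mechanisms for Independent Bidders under Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A seller offers $K$ identical units to $n>K$ unit-demand bidders. She has a regular reference distribution with a continuous positive density, and she measures its error by the Wasserstein distance. For one buyer, the optimal robust optimization (RO) and robust satisficing (RS) mechanisms are known. For independent bidders the ambiguity set is not convex, so the minimax argument behind those solutions is unavailable.

**Methodology/results:** For two bidders and one unit, we solve the RO problem in closed form at every radius, over all dominant-strategy mechanisms. The solution remains optimal when values are non-identical or dependent, provided each bidder's conditional distribution lies in the ball. For any number of i.i.d. bidders, we study small radii and high targets. One explicit auction solves both RO and RS whenever $K\ge2$. It also does so for $K=1$ if $(n-1)s_0<1$, where $s_0$ is the reference probability of accepting the monopoly price. If $K=1$ and $(n-1)s_0>1$, the minimax equality fails at every sufficiently small positive radius.

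**Managerial implications:** With two bidders, no second-price auction with a fixed or random reserve is optimal. The optimal auctions found here let the price lottery depend on the highest losing bid.

## 1. Introduction

A seller who distrusts her estimate of demand can maximize worst-case revenue over a ball around it (RO). She can also fix a revenue target and minimize the shortfall per unit of estimation error (RS). Ma, Lu and Long (2026) show that, for one buyer and the Wasserstein distance, the two approaches give the same family of mechanisms. Nature flattens the top of the revenue curve, and the seller draws a log-uniform price from the flattened range. They name several buyers as a direction for future work.

The standard model with several buyers has independent private values. Li, Lu and Ye (2019) posed its Wasserstein-robust version. They observed that the problem is not convex and restricted attention to second-price auctions with a fixed reserve. The underlying question is whether a *least favorable prior* exists: can the seller guarantee what she would earn if she knew that the worst distribution in the ball was the true one?

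Our first contribution is a complete RO solution for two bidders with a common regular reference (Theorem 1). At every radius, the single-buyer worst case is least favorable, and an explicit lottery for the higher bidder is optimal. Its guarantee extends to all joint distributions whose conditionals lie in the ball. No second-price auction with a random reserve attains it (Proposition 1).

Our second contribution is an exact RS and RO solution for multi-unit auctions with i.i.d. bidders, at high targets and small radii (Theorem 2). It covers every $n>K\ge2$, and it covers $K=1$ when $(n-1)s_0<1$. In these markets the single-buyer correspondence between radii and targets survives the loss of convexity.

Our third contribution shows that the single-unit restriction is real (Theorem 3). If $(n-1)s_0>1$, no least favorable prior exists at small positive radii. With a uniform reference and four bidders, for example, the minimax equality fails at small radii for one unit and holds for two.

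Section 2 reviews related work and Section 3 gives the model. Section 4 treats two bidders, Section 5 treats many, and Section 6 concludes. Proofs are in the appendix.

## 2. Literature Review

The first related stream is robust screening. Carrasco et al. (2018) treat moment information. Li, Lu and Ye (2019) and Chen, Hu and Wang (2024) solve the single-buyer Wasserstein problem, and the distribution $P^*$ used below is theirs. For several i.i.d. bidders, Li, Lu and Ye give an approximation scheme for the best fixed reserve. We optimize over all dominant-strategy mechanisms.

The second stream is robust auction design. The closest results are those of Bachrach and Talgam-Cohen (2022) and Zhang (2022). For two i.i.d. bidders with a known mean and upper bound, they show that a second-price auction with a random reserve is optimal. Bachrach et al. (2026) obtain second-price solutions when expected order statistics are known. Anunrojwong, Balseiro and Besbes (2023) and Anunrojwong (2027) study regret and ratio criteria for one and several units. We follow this literature in verifying a saddle point at a distribution with an equal-revenue segment. Lotteries for the highest bidder appear in Koçyiğit et al. (2020). Our auctions, and the impossibility proof in Theorem 3, appear to be new.

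The third stream is robust satisficing, introduced by Long, Sim and Zhou (2023) and applied to screening by Ma, Lu and Long (2026). Theorem 2 extends the latter paper's radius–target formula to auctions.

**Notation conventions:** $\mathcal P$ is the set of distributions on $[0,1]$, and $\bar P(t)=P([t,1])$. We write $x^+=\max\{x,0\}$, and $v_{(j)}$ for the $j$th highest value.

## 3. Model Setup

There are $n\ge2$ unit-demand bidders and $K\in\{1,\dots,n-1\}$ units. A mechanism consists of measurable allocation probabilities $q_i(v)\in[0,1]$, with $\sum_iq_i\le K$, and payments $m_i(v)$. Let $\mathcal M$ be the set of mechanisms in which truthful bidding is dominant and gives nonnegative utility at every profile, in expectation over the seller's randomization. Let $\mathrm{Rev}(M,P)$ be expected revenue when values are i.i.d. with law $P$.

**Standing assumption.** The reference $P_0$ has a continuous positive density $f_0$ on $[0,1]$, and its virtual value $t-\bar P_0(t)/f_0(t)$ is strictly increasing.

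Let $\mu_0$ be its mean, $p_0$ its monopoly price, and $s_0=\bar P_0(p_0)$.

**RO and RS Frameworks.** Put $d(P,P_0)=\int_0^1|\bar P-\bar P_0|$ and $\mathcal W(r)=\{P:d(P,P_0)\le r\}$. The two problems are

$$\Pi^*_{RO}(r)=\sup_{M\in\mathcal M}\ \inf_{P\in\mathcal W(r)}\mathrm{Rev}(M,P),\tag{RO}$$

$$\inf_{M\in\mathcal M,\ k>0}k\quad\text{s.t.}\quad \tau-\mathrm{Rev}(M,P)\le k\,d(P,P_0)\quad\forall P\in\mathcal P.\tag{RS}$$

Here $\tau$ is the target and $k$ is the *fragility*. We take $0<r<\mu_0$, since larger balls contain the point mass at zero.

**The Single-Buyer Worst Case.** Let $\pi$ solve $\int_0^1(\bar P_0(t)-\pi/t)^+dt=r$. Let $u<p_0<w$ be the two solutions of $t\bar P_0(t)=\pi$. Define

$$\bar P^*(t)=\min\{\bar P_0(t),\pi/t\},\qquad s_u=\pi/u,\qquad s_w=\pi/w,\qquad L=\ln(w/u).$$

Then $d(P^*,P_0)=r$. We call $[u,w]$ the *window*. Also define

$$Y(s)=\Pr[\mathrm{Bin}(n-1,s)<K],\qquad \Psi(s)=\tfrac Kn\Pr[\mathrm{Bin}(n,s)>K].$$

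These polynomials satisfy $\Psi'(s)=-sY'(s)$.

**Lemma 1 (Upper Bound).** *When values are i.i.d. with law $P^*$, the optimal revenue, even over Bayesian mechanisms, is*

$$V(r)=n\Big[\pi Y(\pi/t)+t\Psi(\pi/t)+\int_t^1\Psi(\bar P^*(x))\,dx\Big]\quad\text{for any }t\in[u,w].\tag{1}$$

*In particular, $\Pi^*_{RO}(r)\le V(r)$.*

As $r\to0$, $V(r)$ tends to the optimal revenue under $P_0$, denoted $V(0)$.

## 4. Two Bidders: The Optimal Auction at Every Radius

Let $n=2$ and $K=1$. We work with a larger ambiguity set. Let $\mathcal C(r)$ contain every joint law under which the conditional distribution of each value, given the other, lies in $\mathcal W(r)$ almost surely. This is a form of Walley's (1991) epistemic independence. The set contains all products $P_1\times P_2$ with $P_1,P_2\in\mathcal W(r)$, and their mixtures.

### 4.1. The Price Lottery

Put $a=u/w$ and $b=s_w$, so that $0<b<a<1$. Clip and rescale the bids:

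$$x_i=\min\{\max\{v_i,u\},w\}/w\in[a,1].$$

Under $P^*$, the mean of $x_i$ is $\mu=a+b\ln(1/a)$. For $x,y\in[a,1]$, define

$$\rho(y)=\frac{(1-b)^2-(1-y)^2}{2(y-y\ln y-\mu)},\qquad \lambda(y)=\rho(y)-y\rho'(y),$$

$$H(x,y)=2b-b^2+(x-\mu)\lambda(y)+(y-\mu)\lambda(x).\tag{2}$$

We want revenue in the window to equal $wH(x_1,x_2)$. In (2), each bidder's deviation from the worst-case mean has a weight that depends only on his rival. This form removes the nonconvexity from Nature's problem. The next lemma shows that it can be implemented.

**Lemma 2 (Implementability).** *For all $0<b<a<1$:*

1. *$H(a,a)=0$, $H(1,1)=1$, and $H(1,y)+\int_y^1H(x,y)x^{-2}dx=1$ for $y\in[a,1]$.*
2. *$H(y,y)\ge0$ and $\partial_xH(x,y)\ge0$ for $a\le y\le x\le1$.*
3. *$\lambda\ge b/2$ on $[a,1]$, and $\lambda(1)\ge(1+b)/2$.*

It follows that

$$\Gamma(x\mid y)=\frac{H(x,y)}x+\int_y^x\frac{H(t,y)}{t^2}\,dt,\qquad x\in[y,1],$$

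is a distribution function. It has an atom $H(y,y)/y$ at $y$ and density $\partial_xH(x,y)/x$.

**Auction $M_2$.** Select the higher bidder, breaking ties fairly, and let $v_j$ be the other bid. If $v_j\ge w$, offer him the price $v_j$. Otherwise offer him $w\tilde x$, where $\tilde x\sim\Gamma(\cdot\mid x_j)$. He buys if his bid is at least the price.

### 4.2. Optimality

**Theorem 1 (Optimal Two-Bidder Auction).** *Let $n=2$ and $K=1$. For every $r\in(0,\mu_0)$, the auction $M_2$ belongs to $\mathcal M$ and earns at least*

$$V(r)=w\big(1-P_0(w)^2\big)+\int_w^1\bar P_0(t)^2dt$$

*under every joint law in $\mathcal C(r)$. Hence $\Pi^*_{RO}(r)=V(r)$. Moreover, $M_2$ is max-min optimal for every ambiguity set that contains $P^*\times P^*$ and is contained in $\mathcal C(r)$.*

Thus allowing different distributions, or dependence within $\mathcal C(r)$, costs the seller nothing. The format that is optimal under a known mean is not optimal here.

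**Proposition 1 (Reserve Prices Are Insufficient).** *Let $n=2$, $K=1$ and $r\in(0,\mu_0)$. Every second-price auction whose reserve is drawn independently of the bids has a guarantee in (RO) strictly below $V(r)$.*

**Example 1 (Uniform Reference).** Let $r=\frac14-\frac3{16}\ln3\approx0.044$. The window is $[\frac14,\frac34]$, and $M_2$ guarantees exactly $1/3$. Against a fixed reserve $p$, Nature can move the values in $[p,p+\sqrt{2r}]$ to just below $p$ (to $0$ if $p=0$). Maximizing the resulting revenue over $p$ shows that no fixed reserve guarantees more than $\frac5{12}-\sqrt{r/2}\approx0.268$.

The construction also shows that the value found by Bachrach and Talgam-Cohen (2022) does not require i.i.d. values.

**Corollary 1 (Known Conditional Means).** *Suppose the seller knows only that two values lie in $[0,1]$ and satisfy $\mathbb E[v_i\mid v_j]\ge\bar\mu$ for $i\ne j$, where $\bar\mu\in(0,1)$. The supremum of her guarantees is $2\bar b-\bar b^2$, where $\bar b\in(0,1)$ solves $\bar b(1-\ln\bar b)=\bar\mu$.*

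## 5. Many Bidders: RS and RO Frameworks

We return to i.i.d. values and general $n$ and $K$. Define

$$\kappa=\frac{Y(s_w)}L,\qquad k(r)=n\kappa,\qquad \tau(r)=V(r)+k(r)\,r.\tag{3}$$

For one buyer, where $Y=1$ and $\Psi=0$, this is the equivalent target of Ma, Lu and Long (2026).

### 5.1. Optimal RS Auction

Let $\Lambda=0$ if $K=1$. For $K\ge2$, let

$$\Lambda=\frac{2+\max_{[0,1]}|\Psi''|}{(n-1)(1-s_u)^{n-2}}.$$

Put $\theta=\Lambda L$, and define $J$ on the window by

$$\begin{aligned}(1-\theta)Y(s_u)J(t)={}&\big(\kappa-\Lambda Y(s_u)\big)\ln\frac tu-Y(\pi/t)+Y(s_u)\\&-\Lambda(n-1)(1-s_u)^{n-2}\Big(s_u-\frac\pi t\Big)\ln\frac wt.\end{aligned}\tag{4}$$

For small $r$, we show that $\theta<1$ and that $J$ increases strictly from $0$ to $1$. For $y<u$, put $\beta(y)=1-Y(\bar P_0(y))/Y(s_u)$.

**Auction $M_r$.** If more than $K$ bids are at least $u$, the $K$ highest bidders win and pay $v_{(K+1)}$, with ties broken fairly. Otherwise each bidder who bids at least $u$ is offered a random price. Let $y<u$ be his $K$th highest rival bid.

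- *Main lottery, with probability $1-\theta$.* Draw $W$ with density $2x$ on $[0,1]$. The price is $J^{-1}\big((1-\beta(y)W)^2\big)$.
- *Matching lottery, with probability $\theta$.* Draw $\tilde p$ with density $1/(tL)$ on the window. If exactly one rival bids at least $u$, the price is the smaller of $\tilde p$ and that bid. Otherwise it is $\tilde p$.

**Theorem 2 (Optimal RS and RO Auction).** *Suppose that $K\ge2$, or that $K=1$ and $(n-1)s_0<1$. There is $r_0>0$, depending on $P_0,n,K$, such that for all $r\in(0,r_0)$ we have $M_r\in\mathcal M$ and*

$$\mathrm{Rev}(M_r,P)\ge\tau(r)-k(r)\,d(P,P_0)\qquad\text{for every }P\in\mathcal P.\tag{5}$$

*The auction solves (RO) at radius $r$, with value $V(r)$. It solves (RS) at target $\tau(r)$, with fragility $k(r)$. Every target below and sufficiently close to $V(0)$ equals $\tau(r)$ for some such $r$.*

Although $r$ must be small, (5) covers every distribution, including those with atoms and those far from $P_0$.

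Each part of the auction has a purpose. Equation (4) makes a bidder's interim winning probability under $P^*$ equal to $\kappa\ln(t/u)$ on the window, which neutralizes Nature's first-order deviations. The main lottery charges nearly $w$ when $y$ is just below $u$, which deters Nature from pushing bids out of the window. The matching lottery uses a spare unit to make revenue convex in the tail probabilities on the window. It needs $K\ge2$.

### 5.2. The Single-Unit Exception

With one unit and enough bidders, nothing can replace the matching lottery.

**Theorem 3 (Failure of the Minimax Equality).** *Let $K=1$ and $n\ge3$.*

1. *At every radius with $(n-1)s_w>1$, we have $\Pi^*_{RO}(r)<V(r)$.*
2. *If $(n-1)s_0>1$, there is a constant $C$ such that, for all sufficiently small $r>0$,*

$$V(r)-Cr^{3/2}\le\Pi^*_{RO}(r)<V(r)=\min_{P\in\mathcal W(r)}\ \sup_{M\in\mathcal M}\mathrm{Rev}(M,P).$$

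*The auction $M_r$ guarantees the lower bound in part 2.*

The threshold compares the single unit with the expected number of rivals who would pay the monopoly price. Above it, any auction that is optimal for $P^*$ can be exploited by a small change in the distribution.

## 6. Concluding Remarks

For regular references, the single-buyer worst case remains least favorable for two bidders at every radius. At small radii it is also least favorable in every multi-unit market, and in single-unit markets with $(n-1)s_0<1$. In those cases one auction solves both RS and RO. In single-unit markets with $(n-1)s_0>1$, no prior is least favorable at small radii.

We have not solved RS at low targets, or RO at large radii for $n\ge3$. The boundary case $(n-1)s_0=1$, the exact optimum in Theorem 3, and asymmetric or irregular references also remain open.

## Appendix. Technical Proofs

### A.1. Proof of Lemma 1

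By Myerson (1981), with independent values the revenue of a Bayesian incentive compatible, individually rational mechanism is at most its expected virtual surplus. Equality holds when the lowest types get zero utility.

The virtual value of $P^*$ is negative below $u$, zero inside the window, and positive and strictly increasing above $w$. So the $(K+1)$th-price auction with any reserve $t\in[u,w]$ is optimal. Its revenue is (1). ∎

### A.2. Proof of Lemma 2

We use the standard facts that $\ell(y)=(1-y)/\ln(1/y)$ is increasing on $(0,1)$ and satisfies

$$\sqrt y\le\ell(y)<(1+y)/2.\tag{A1}$$

Put $c_b=2b-b^2$, $N=2y-y^2-c_b$ and $D=y-y\ln y-\mu$, so that $\rho=N/(2D)$. Write $t=\ln(1/y)$ and $z=1-y$. Then $D'=t$, $D-yD'=y-\mu$, and $D\ge D(a)=(a-b)\ln(1/a)>0$. Differentiating $2D\rho=N$ and using $\lambda'=-y\rho''$ gives

$$D\rho'=z-t\rho,\qquad D\lambda'=y-\rho+2ty\rho',\qquad y(D\lambda')'=3\lambda-2\rho+(D-2ty)\lambda'.\tag{A2}$$

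**Step 1: Part 1.** Since $\rho'(1)=0$, we have $H(1,1)=c_b+N(1)=1$. At $y=a$, (A2) gives $\lambda(a)=(2-b)/(2\ln(1/a))$, so $H(a,a)=0$.

Consider the measure $x^{-2}dx$ on $[y,1]$ plus a unit atom at $1$. The integrals of $1$, $x-\mu$ and $\lambda(x)$ against it are $1/y$, $D(y)/y$ and $\rho(y)/y$. The integral of $H(\cdot,y)$ is therefore

$$\frac{c_b+D(\rho-y\rho')+(D-yD')\rho}{y}=\frac{c_b+N-yN'/2}{y}=1.$$

**Step 2: A change of variables.** Let $f=1-b/y\in(0,1)$ and $h=2z+yf$, so that $N=yfh$. Define $T$ and $\omega$ by $D=yfT$ and $T=t+f\omega$. Because $D=\int_b^y\ln(1/\max\{s,a\})\,ds$,

$$0\le\omega\le\bar\omega:=\frac1{f^2}\int_{1-f}^1\ln\frac1s\,ds=\sum_{j\ge0}\frac{f^j}{(j+1)(j+2)}.$$

Moreover,

$$3-f-2(3-2f)\bar\omega=\sum_{j\ge2}\frac{8-2j}{j(j+1)(j+2)}f^j\ge0.$$

Indeed, the coefficients sum to zero and change sign at $j=4$, so replacing each $f^j$ by $f^4$ can only lower the series. With $\nu=(2\omega-1)/f$, it follows that

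$$\omega\le\frac{3-f}{2(3-2f)}\le\frac1{2-f},\qquad 3\nu\le4\omega-1\le4\omega^2.\tag{A3}$$

Substitution in (A2) gives

$$\rho=\frac h{2T},\qquad y\rho'=\frac{2z\omega-ty}{2T^2},\qquad y\lambda'=\frac{\nu(ht+yf^2\omega)-2\omega(z-yt)}{2T^3}.\tag{A4}$$

**Step 3: Lower bounds on $\lambda$.** By (A4),

$$2T^2(3\lambda-2\rho)=t(2+y+yf)+yf^2\omega-2z\omega(3-f).$$

For $y<1$, the first term exceeds $z(3+f)$. This follows from $t>2z/(1+y)$ and $2(2+y+yf)-(3+f)(1+y)=z(1-f)$. Also $2\omega(3-f)\le3+f$ by (A3). Hence $3\lambda>2\rho$ on $[a,1)$.

Put $L_b=\ln(1/b)$. We have $N/2=\int_b^y(1-s)\,ds$ and $D\le\int_b^y\ln(1/s)\,ds$. Monotonicity of $\ell$ gives $\rho\ge\ell(b)$, and so

$$\lambda\ge\frac{2(1-b)}{3L_b}\ge\frac{2b}3.\tag{A5}$$

At $y=1$, $\lambda=\rho=1/(2\omega)\ge(2-f)/2=(1+b)/2$. This proves part 3.

**Step 4: An upper bound on $\lambda'$.** Use (A3) and (A4), together with $z\ge yt$ and $yf\le h$. They give

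$$b\lambda'=(1-f)y\lambda'\le\tfrac23(1-f)\,\omega^2h/T^2.$$

We have $L_b=t-\ln(1-f)$. By (A1), $-\sqrt{1-f}\,\ln(1-f)\le f$. By (A3), $\omega\sqrt{1-f}\le\frac12$ and $\omega\le1$. Therefore

$$\frac{\omega\sqrt{1-f}\,L_b}T\le\frac{t/2+f\omega}{t+f\omega}\le\frac{t+2f}{2t+2f}.$$

Next, (A1) gives $2(z-yt)\le tz$. Since $1-b=z+yf$, this implies

$$\frac h{1-b}=1+\frac z{z+yf}\le1+\frac{2t}{t+2f}\le\Big(\frac{2t+2f}{t+2f}\Big)^2.$$

The three displays combine to give

$$\lambda'\le\frac{2(1-b)}{3bL_b^2}\quad\text{on }[a,1].\tag{A6}$$

**Step 5: Part 2.** We must show that $\lambda(y)+(y-\mu)\lambda'(x)\ge0$ for $y\le x$. By continuity, assume $x<1$. Since $\lambda>0$, only two cases need attention.

Suppose $y<\mu$ and $\lambda'(x)>0$. Then $\mu-y\le bL_b$, and (A5) and (A6) give the claim.

Suppose $y>\mu$ and $\lambda'(x)<0$. By (A2) and Step 3, $D\lambda'$ has a positive derivative at each of its zeros in $[a,1)$. Thus $\lambda'<0$ throughout $[a,x]$, and it suffices to treat $y=x$. In that case (A2) gives

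$$D\,[\lambda+(y-\mu)\lambda']=y(2t\rho-z)+(y-\mu)(y+2ty\rho').$$

Both terms are nonnegative, because

$$2t\rho-z=\frac{zt+yft-zf\omega}T\ge\frac{f(t-z)}T\ge0,\qquad y+2ty\rho'=y\Big(1-\frac{t^2}{T^2}\Big)+\frac{2tz\omega}{T^2}\ge0.$$

Finally, $\frac d{dy}H(y,y)=2\,\partial_xH(y,y)\ge0$ and $H(a,a)=0$, so $H(y,y)\ge0$. ∎

### A.3. Proof of Theorem 1 and Corollary 1

A bidder's price does not depend on his own bid and is at least his rival's bid. So $M_2$ is truthful and individually rational. Since $\int_{[y,x]}t\,d\Gamma(t\mid y)=H(x,y)$, part 1 of Lemma 2 shows that revenue at every profile is

$$R(v)=wH(x_1,x_2)+\int_w^1\mathbf 1(v_1\ge t)\,\mathbf 1(v_2\ge t)\,dt.$$

Put $\gamma(t,v_j)=\frac12[\mathbf 1(v_j\ge t)+\bar P_0(t)]$. Writing $j$ for the rival of $i$, we have the identity

$$R(v)-V(r)=\sum_{i=1}^2\Big[w(x_i-\mu)\lambda(x_j)+\int_w^1\big(\mathbf 1(v_i\ge t)-\bar P_0(t)\big)\gamma(t,v_j)\,dt\Big].\tag{A7}$$

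For $t\ge w$ we have $\bar P_0(t)\le b$, and $v_j\ge t$ implies $x_j=1$. Part 3 of Lemma 2 therefore gives $0\le\gamma(t,v_j)\le\lambda(x_j)$.

Let $P\in\mathcal W(r)$ be the conditional law of $v_i$ given $v_j$. Then

$$\mathbb E[w(x_i-\mu)\mid v_j]=\int_u^w\Big(\bar P(t)-\frac\pi t\Big)dt=r-\int_u^w(\bar P_0-\bar P)\ge\int_w^1(\bar P_0-\bar P)^+.$$

So each summand in (A7) has nonnegative conditional expectation. This proves the guarantee, and Lemma 1 proves optimality.

For the corollary, take $w=1$, $u=a\in(\bar b,\bar\mu)$ and $b=(\bar\mu-a)/\ln(1/a)$. Then $0<b<a$, $\mu=\bar\mu$ and $x_i\ge v_i$. By (2), revenue is at least $2b-b^2$. Let $a\downarrow\bar b$, so that $b\to\bar b$. Conversely, take i.i.d. values with tail $\min\{1,\bar b/t\}$ on $[0,1]$. Their mean is $\bar\mu$, and their virtual value vanishes on $[\bar b,1)$. Their optimal revenue is thus $2\bar b-\bar b^2$. ∎

### A.4. Proof of Proposition 1

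Call a signed measure a *perturbation* if it has bounded density and total mass zero. Fix a perturbation $\chi$ on the window with $\int x\,d\chi=1$.

**Lemma A-1.** *Let $\sigma$ be a perturbation with tail function $\bar\sigma$.*

1. *If $\sigma$ is supported on the window, then $d(P^*+\eta\sigma,P_0)=r-\eta\int x\,d\sigma$ for small $|\eta|$.*
2. *In general, $P^*+\eta(\sigma+\|\bar\sigma\|_1\chi)\in\mathcal W(r)$ for small $\eta>0$.*

*Proof.* The density of $P^*$ is bounded away from zero, so these measures are distributions. The function $t\bar P_0(t)$ has nonzero derivatives at $u$ and $w$. Hence $\bar P_0(t)-\pi/t$ is at least a constant times $\min\{t-u,w-t\}$ on the window. In part 1, the perturbed tail therefore stays below $\bar P_0$, which gives the formula. Part 2 follows from part 1 for $\chi$ and the triangle inequality. ∎

Suppose a reserve with distribution function $G$ guarantees $V(r)$. It is then optimal under $P^*$, so it is supported on the window. For atomless $P$, its revenue is

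$$\int(2\bar P-\bar P^2)\,t\,dG+\int G\bar P^2dt.$$

Suppose $G$ has an atom at $s$. Apply part 2 of Lemma A-1 with $-\bar\sigma$ a tent at $s$ of height one and half-width $\zeta$. The derivative of revenue in $\eta$ is at most $-2sP^*(s)G(\{s\})+O(\zeta)$. This is negative for small $\zeta$, a contradiction. So $G$ is atomless.

Now use part 1 with $\int\bar\sigma=0$. The second-order condition is $\int\bar\sigma^2G\,dt\ge\int\bar\sigma^2t\,dG$. Let $\bar\sigma$ converge boundedly to $1$ on one half of $(u,s)$, to $-1$ on the other half, and to $0$ elsewhere. We obtain $uG(s)\le\int_u^sG$ for all $s\le w$. Gronwall's inequality gives $G(w)=0$, a contradiction. ∎

### A.5. Proof of Theorem 2

Constants $c,C>0$ depend only on $P_0,n,K$, and $C$ may change between lines. As $r\to0$, we have $u,w\to p_0$ and $s_u,s_w\to s_0\in(0,1)$. Thus $\kappa\to\infty$, $\Lambda$ stays bounded, and $\theta\to0$.

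**Step 1: The auction is well defined.** For $t\in[u,w]$ and $S,s\in[0,1]$, let

$$\Xi(t,S,s)=\Psi(s)+\Lambda\Big\{Y(S)\Big(s-\frac\pi t\Big)+\frac{n-1}2(1-S)^{n-2}\Big[(S-s)^2-(S^2-s^2)\ln\frac wt\Big]\Big\}.$$

Its first and second derivatives in $(S,s)$ are bounded by $C$. Put $\xi(t)=\partial_s\Xi(t,s_u,\pi/t)$. From (4), $J(u)=0$, $J(w)=1$, and

$$(1-\theta)Y(s_u)\,tJ'(t)=\kappa-\xi(t).\tag{A8}$$

So $J'\ge1$ for small $r$. The function $p(s)=J^{-1}((1-s)^2)$ is then decreasing, with $0\le w-p(s)\le2s$.

Each bidder faces a price determined by his rivals: it is $y$ if $y\ge u$, and a lottery on the window otherwise. Lotteries are offered only when at most $K$ bids reach $u$. Hence $M_r\in\mathcal M$.

With $s=\pi/t$, we also have

$$\int_u^w\Big[(s_u-s)^2-(s_u^2-s^2)\ln\frac wt\Big]dt=0,\qquad\int_u^w\Big[s_u-s-s_u\ln\frac wt\Big]dt=0.$$

The antiderivatives are $-t(s_u-s)^2\ln(w/t)$ and $-t(s_u-s)\ln(w/t)$. Consequently,

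$$\int_u^w\Xi(t,s_u,\pi/t)\,dt=\int_u^w\Psi(\pi/t)\,dt,\qquad\int_u^w\partial_S\Xi(t,s_u,\pi/t)\,dt=0.\tag{A9}$$

**Step 2: A revenue bound.** Fix $P\in\mathcal P$. Put $S=\bar P(u)$, $\eta=S-s_u$, and $\Delta(t)=\bar P(t)-\pi/t$ on the window. Let $G_P$ be the law of $y$, so that $G_P([0,t))=Y(\bar P(t))$. Define

$$\phi(s)=p(s)\Delta(p(s)),\qquad g(\beta)=\mathbb E\,\phi(\beta W),\qquad A(S)=u\Psi(S)+\pi Y(S).$$

We compute revenue per bidder.

- Sales at the price $v_{(K+1)}$ yield $u\Psi(S)+\int_u^1\Psi(\bar P)$.
- The main lottery yields $(1-\theta)\big[\pi Y(S)+\int_{[0,u)}g(\beta(y))\,dG_P\big]$.
- The matching lottery would yield $\theta\pi Y(S)+\Lambda Y(S)\int_u^w\Delta$ if its price were always $\tilde p$.

Given $\tilde p=t$, matching adds $(n-1)(1-S)^{n-2}$ times

$$\int_{[u,t)}\big(x\bar P(x)-t\bar P(t)\big)dP(x)\ge\frac12\Big[t\big(S-\bar P(t)\big)^2-\int_u^t(S^2-\bar P^2)\Big].$$

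To see the inequality, let $Z$ be the smaller of two independent values. Then

$$2\int_{[u,t)}x\bar P(x)\,dP(x)\ge\mathbb E[Z\,\mathbf 1(u\le Z<t)]=uS^2-t\bar P(t)^2+\int_u^t\bar P^2.$$

Averaging over $\tilde p$ and summing the contributions gives

$$\frac{\mathrm{Rev}(M_r,P)}n\ge A(S)+\int_u^w\Xi(t,S,\bar P(t))\,dt+\int_w^1\Psi(\bar P)+(1-\theta)\int_{[0,u)}g(\beta(y))\,dG_P.$$

Under $G_{P_0}$, conditional on $y<u$, the variable $\beta(y)$ is uniform. Then $(1-\beta(y)W)^2$ is also uniform, so the main lottery's price has law $J$. By (A8),

$$(1-\theta)\int_{[0,u)}g(\beta(y))\,dG_{P_0}=\int_u^w(\kappa-\xi)\Delta.$$

Define

$$\begin{aligned}e&=\int_{[0,1]\setminus[u,w]}|\bar P-\bar P_0|+2\int_u^w(\bar P-\bar P_0)^+=d(P,P_0)-r+\int_u^w\Delta,\\ I&=\int_u^w\big[\Xi(t,S,\bar P(t))-\Xi(t,s_u,\pi/t)-\xi(t)\Delta(t)\big]dt,\\ X&=\int_{[0,u)}g(\beta(y))\,d(G_P-G_{P_0}).\end{aligned}$$

We have $A'(s)=-uY'(s)(s-s_u)$, where $-Y'$ is nonnegative and bounded away from zero near $s_0$. So $A(S)-A(s_u)\ge c\eta^2$. Also $\int_w^1[\Psi(\bar P)-\Psi(\bar P_0)]\ge-Ce$. Using (1) at $t=u$ and (A9), we obtain

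$$\frac{\mathrm{Rev}(M_r,P)-V(r)}n+\kappa\big(d(P,P_0)-r\big)\ge(\kappa-C)e+c\eta^2+I-|X|.\tag{A10}$$

**Step 3: The cross term $X$.** Recall that $\bar P$ is decreasing and $\bar P_0$ is Lipschitz. If $\bar P-\bar P_0=\delta>0$ at some point, the difference stays above $\delta/2$ on an interval of length $\delta/C$ to its left. So $\bar P-\bar P_0\le C\sqrt e$ everywhere.

A negative difference persists to the right in the same way. At $w$, this gives $s_w-\bar P(w)\le C\sqrt e$. At a point below $u$, the interval either stays below $u$ or contains $u$. Hence

$$\sup_{[0,u]}|\bar P-\bar P_0|\le C(\sqrt e+|\eta|),\qquad|\bar P(t)-s_w|\le C(w-t+\sqrt e)\ \text{ on }[u,w].\tag{A11}$$

Now $\phi=p\cdot(\bar P\circ p)-ws_w$, and both factors are monotone. By (A11), the supremum norm and total variation of $\phi$ on $[0,\beta]$ are at most $C(\beta+\sqrt e)$. The same bounds hold for $g$, which averages dilations of $\phi$. Since $g(\beta)=2\beta^{-2}\int_0^\beta s\phi(s)\,ds$, we have $g'=2(\phi-g)/\beta$ almost everywhere.

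Thus $g$ is $C$-Lipschitz where $\beta\ge\sqrt e$. Where $\beta\le\sqrt e$, its size and variation are at most $C\sqrt e$. The function $\beta(y)$ is monotone and $C$-Lipschitz. Put $E(y)=Y(\bar P(y))-Y(\bar P_0(y))$. Integration by parts gives

$$X=g(0+)E(u)-\int_0^uE(y)\,d[g(\beta(y))].$$

Therefore

$$|X|\le C\sqrt e\,\sup_{[0,u]}|E|+C\int_0^u|E|\le C\sqrt e\,(\sqrt e+|\eta|)+Ce\le\tfrac c2\eta^2+Ce.\tag{A12}$$

Steps 1–3 hold for all $n$ and $K$.

**Step 4: The term $I$.** If $K\ge2$, the choice of $\Lambda$ gives $\partial_s^2\Xi(t,s_u,s)\ge2$ for all $s\in[0,1]$. The integrand of $I$ is then at least

$$\Delta^2+\eta\,\partial_S\Xi(t,s_u,\pi/t)-C|\eta||\Delta|-C\eta^2.$$

Completing the square and using (A9) gives $I\ge-C(w-u)\eta^2$.

If $K=1$, then $\Xi=\Psi$, which is convex on $[0,1/(n-1)]$. When $(n-1)s_0<1$ and $r$ is small, this interval contains $[0,s_u]$. Replacing $\bar P$ by $\min\{\bar P,\bar P_0\}$ makes the integrand nonnegative and changes it by at most $C(\bar P-\bar P_0)^+$. So $I\ge-Ce$.

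In both cases the right side of (A10) is nonnegative for small $r$, uniformly in $P$. This proves (5).

**Step 5: Optimality.** Inequality (5) and Lemma 1 give $\Pi^*_{RO}(r)=V(r)$. Any feasible fragility $k$ at target $\tau(r)$ must satisfy the constraint at $P^*$. Hence $kr\ge\tau(r)-V(r)=k(r)r$.

Finally, $r\le(p_0s_0-\pi)L$, so $k(r)r\to0$ and $\tau(r)\to V(0)$. Also $\tau(r)\le\mathrm{Rev}(M_r,P_0)<V(0)$, because $M_r$ withholds an available unit from a bidder above $p_0$ with positive probability. Continuity of $\tau$ gives the last claim. ∎

### A.6. Proof of Theorem 3

For part 1, fix $r$ with $(n-1)s_w>1$ and suppose that $\Pi^*_{RO}(r)=V(r)$. In Steps 1–4, constants may depend on $r$.

**Step 1: A limiting allocation rule.** Take mechanisms whose guarantees tend to $V(r)$, and symmetrize them. By the envelope formula, total payments are at most

$$R(v)=\sum_i\big(v_iq_i(v)-U_i(v)\big),\qquad U_i(v)=\int_0^{v_i}q_i(x,v_{-i})\,dx.$$

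For $P$ with bounded density, $\mathbb E_PR$ is a weak-* continuous linear function of $q\in L^\infty$. Passing to a subsequence gives a symmetric rule with $q_i\ge0$ and $\sum_iq_i\le1$ such that

$$\mathbb E_PR\ge V(r)\quad\text{for all }P\in\mathcal W(r)\text{ with bounded density}.\tag{A13}$$

Under $P^*$, the expectation of $R$ is expected virtual surplus. So (A13) is an equality at $P^*$, and $q$ maximizes virtual surplus almost everywhere. After a change on a null set, bidders below $u$ never win, and the highest bidders share the unit equally whenever $v_{(1)}>w$.

Put $\tilde R=R-(v_{(2)}-w)^+$. Then

$$\tilde R(v)=w-U_1(w,v_{-1})\ \text{ if }v_1>w,\qquad\tilde R(v)\le w-U_1(v)\ \text{ if }v_1\le w.\tag{A14}$$

For $t\in[u,w]$, let $F_t$ be $P^*$ conditioned on $[t,1]$. For $t<w$, let $\nu_t$ be $P^*$ conditioned on $[t,w]$. Put $\delta=w-t$ and $\sigma_t=\nu_t-F_w$. Define the symmetric bilinear form

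$$B(\sigma,\sigma')=\int\tilde R\ d\big(\sigma\times\sigma'\times(P^*)^{n-2}\big).$$

We derive incompatible bounds on $B(\sigma_t,\sigma_t)$ as $\delta\to0$.

**Step 2: The first-order condition.** Apply part 2 of Lemma A-1 to $\nu_t$ minus the law of $P^*$ conditioned on $[w,w+\delta]$. The tail of this perturbation has $L^1$ norm at most $2\delta$. Its first-order effect on $\mathbb E(v_{(2)}-w)^+$ is nonpositive, and $\chi$ has no such effect. So (A13) gives

$$\mathbb E\big[w-U_1(w,v_{-1})-\tilde R(v)\big]\le C\delta,\qquad v\sim\nu_t\times(P^*)^{n-1}.$$

By (A14), the integrand is at least $-\delta$. Its absolute value therefore also has expectation $O(\delta)$. For every signed measure $\sigma$ with bounded density,

$$|B(\sigma_t,\sigma)|\le C\delta\,\|d\sigma/dP^*\|_\infty.\tag{A15}$$

**Step 3: The second-order condition.** Let $\sigma$ be a perturbation on the window with $\int x\,d\sigma=0$. It leaves the law of $(v_{(2)}-w)^+$ unchanged. Part 1 of Lemma A-1 and (A13) then imply $B(\sigma,\sigma)\ge0$.

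Take $\sigma=\nu_t-\nu_{t'}+\alpha\chi$, where $t<t'<w$ and $\alpha\in[0,\delta]$ makes the mean zero. Let $t'\uparrow w$. By (A15), $\nu_{t'}$ can be replaced by $F_w$ in the cross terms. For the remaining term, (A14) gives $B(\nu_{t'},\nu_{t'})\le w=B(F_w,F_w)$. Hence $B(\sigma_t+\alpha\chi,\sigma_t+\alpha\chi)\ge0$ for some $\alpha\in[0,\delta]$. Expanding and using (A15) again gives

$$B(\sigma_t,\sigma_t)\ge-C\delta^2.\tag{A16}$$

**Step 4: The supply constraint.** Write $\tilde R=w\mathbf 1(v_{(1)}>w)+\sum_iN_i$. Here $N_i=v_iq_i-U_i$ if $v_i\le w$, and $N_i=-U_i(w,v_{-i})$ otherwise.

The law $F_t$ has density $t/x^2$ on $[t,w]$ and mass $t/w$ above $w$. Since $(U_i/x)'=(xq_i-U_i)/x^2$, we have $\int N_i\,dF_t(v_i)=-U_i(t,v_{-i})$. Taking $t=u$ also gives $\int N_i\,dP^*(v_i)=0$. With $z=1-s_w$, it follows that

$$B(F_s,F_t)=w-w\Big(1-\frac sw\Big)\Big(1-\frac tw\Big)z^{n-2}-\mathbb E_{v_2\sim F_t}U_1(s,v_{-1})-\mathbb E_{v_2\sim F_s}U_1(t,v_{-1}),$$

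where $v_3,\dots,v_n\sim P^*$.

We have $F_t-F_w=(\delta/w)\sigma_t$, and $\nu_t$ has density $tw/(\delta x^2)$. Also $q_1=0$ when $v_1\le w<v_2$. Taking the second difference of the last display and using symmetry gives

$$B(\sigma_t,\sigma_t)=-wz^{n-2}+\frac1t\,\mathbb E\big[v_1^2q_1+v_2^2q_2\big],\qquad v\sim\nu_t^2\times(P^*)^{n-2}.$$

Let $\gamma=P^*([t,w])=s_w\delta/t$. We bound the last term according to the other $n-2$ values.

- If one exceeds $w$, then $q_1=q_2=0$.
- With probability $(z-\gamma)^{n-2}$, all lie below $t$. The conditional contribution is at most $\mathbb E[\max\{v_1,v_2\}^2]/t=w+\delta/3+O(\delta^2)$.
- With probability $(n-2)\gamma(z-\gamma)^{n-3}$, exactly one lies in $[t,w]$ and the rest lie below $t$. Three exchangeable bidders share at most one unit, so the conditional contribution is at most $\frac23w^2/t$.
- The remaining event has probability $O(\delta^2)$.

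Adding these bounds gives

$$B(\sigma_t,\sigma_t)\le\frac\delta3\,z^{n-3}\big(1-(n-1)s_w\big)+O(\delta^2).$$

This contradicts (A16) for small $\delta$ and proves part 1.

**Step 5: Part 2.** The strict inequality follows from part 1, since $s_w\to s_0$.

For the lower bound, let $P\in\mathcal W(r)$. Both $P$ and $P^*$ are within distance $r$ of $P_0$. In the notation of A.5, we therefore have $\int_u^w|\Delta|\le2r$. The argument for (A11) gives $\sup|\Delta|\le C\sqrt r$. Hence $I\ge-C\int_u^w\Delta^2\ge-Cr^{3/2}$. Now (A10) and (A12) give $\mathrm{Rev}(M_r,P)\ge V(r)-Cr^{3/2}$.

It remains to identify the min-max value. Let $v_P(s)=\sup\{t:\bar P(t)\ge s\}$, so that $d(P,P_0)=\int_0^1|v_P-v_{P_0}|$. Generate values from independent uniform quantiles. The second-price auction with reserve $v_P(s)$ then earns at least

$$n\Big[sY(s)v_P(s)+\int_0^sv_P\Psi'\Big].\tag{A17}$$

For small $r$, the function $\Theta(s)=\kappa\ln(s_u/s)/Y(s)$ decreases from $1$ to $0$ on $[s_w,s_u]$, because its logarithmic derivative is at most $C-1/L$. Draw $s$ with tail function $\Theta$. The average of (A17) is $n\int_0^1v_P\psi$, where

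$$\psi=\Psi'\ \text{ on }[0,s_w),\qquad\psi=-s(Y\Theta)'=\kappa\ \text{ on }[s_w,s_u],\qquad\psi=0\ \text{ elsewhere}.$$

For small $r$ we have $0\le\psi\le\kappa$. The function $v_{P_0}-v_{P^*}$ is nonnegative, vanishes outside $[s_w,s_u]$, and integrates to $r$. So, for every $P\in\mathcal W(r)$,

$$\sup_{M\in\mathcal M}\mathrm{Rev}(M,P)\ge n\int_0^1v_P\psi\ge n\int_0^1v_{P_0}\psi-n\kappa r=n\int_0^1v_{P^*}\psi=V(r).$$

The last equality holds because (A17) equals $V(r)$ at $P^*$ for every $s\in[s_w,s_u]$. By Lemma 1, the minimum is attained at $P^*$. ∎
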